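# A SHORT PROOF OF SURE SCREENING THROUGH THE MODIFIED BLUM-KIEFER-ROSENBLATT CORRELATION, UNDER A SHARP CONDITION ON ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the sure screening theorem of Zhou and Zhu (2018) for the modified Blum-Kiefer-Rosenblatt correlation. It combines the mean value theorem for a $2\times2$ table with one Chernoff bound. When the important predictors and their joint laws with the response do not change with the sample size, we obtain the theorem for arbitrary distributions. When they may change, the theorem as printed is false for some discrete responses. We then prove it under a condition on the atoms of the response that is necessary if the bound is to hold for all predictors. Every continuous response and every fixed categorical response satisfies this condition. Under the same condition, the model size and rank consistency theorems also follow.

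*Key words and phrases:* Blum-Kiefer-Rosenblatt correlation, concentration inequality, feature screening, rank consistency, sure screening.

## 1. Introduction

When predictors far outnumber observations, one often scores each predictor separately and discards those with low scores. Such a procedure has the sure screening property of Fan and Lv (2008) if it keeps every important predictor with probability tending to one. Scores that require no regression model were proposed by Zhu et al. (2011), Li, Zhong and Zhu (2012), and Cui, Li and Zhong (2015), among others.

Zhou and Zhu (2018) obtained another score by standardizing the integrand of Blum, Kiefer and Rosenblatt (1961). For variables $X$ and $Y$ with distribution functions $F$ and $G$, their modified correlation (MBKR) is

$$
\omega=\iint \rho^2(x,y)\,dF(x)\,dG(y),\qquad \rho(x,y)=\operatorname{corr}\{I(X\le x),I(Y\le y)\}, \tag{1.1}
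$$

with $0/0=0$. Their main result, Theorem 2 of that paper, is the sure screening property of this score. The difficulty is that the denominator of $\rho$ tends to zero in the tails of both variables.

Such denominators also occur in related work. He, Ma and Xu (2019) screened with an Anderson-Darling weighted index for a categorical response. Xia (2021), the closest to the present setting, averaged squared correlations of indicators over the observations and proved sure screening under regularity conditions. Ćmiel and Ledwina (2019) studied $\rho$ on the copula scale. They proved consistency of integral tests by removing the corners of the unit square and assuming a smooth copula.

Our proof works with square roots of probabilities, which helps in two ways. First, $\rho$ multiplied by one marginal standard deviation is a Lipschitz function of four such square roots, even at degenerate tables. Second, on the square-root scale, a single tail bound controls both these four quantities and the outer average in (1.1). The triangle inequality then finishes the estimate. We never bound a sample denominator from below, trim the statistic, or expand it, and we use no empirical process theory.

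The square-root form of the binomial tail bound is due to Okamoto (1959). The passage to averages over pairs is the device of Hoeffding (1963), used for screening by Li, Zhong and Zhu (2012). We prove the version that we need. The deduction of screening properties from a deviation bound is standard; see Fan and Song (2010) and Zhu et al. (2011).

Section 2 states the results. Section 3 shows why the printed theorem needs a condition when the model changes with the sample size. Section 4 is a brief discussion, and the proofs follow it.

## 2. Screening with the Modified Correlation

### 2.1. A concentration inequality

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z=(X,Y)$. A hat denotes a quantity computed from the empirical distribution. The estimator of Zhou and Zhu is

$$
\widehat\omega=n^{-2}\sum_{i=1}^n\sum_{j=1}^n\widehat\rho^{\,2}(X_i,Y_j).
$$

Put $t(y)=[G(y)\{1-G(y)\}]^{1/2}$, and define $\psi\ge0$ by

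$$
\psi^2(\varepsilon)=\int_{\{t>0\}}\min\{1,\varepsilon^2/t^2(y)\}\,dG(y).
$$

**Theorem 1. *(Concentration Inequality)*** *For every law of $(X,Y)$, every $n\geq1$ and every $\varepsilon>0$,*

$$
\operatorname{pr}\big\{|\widehat\omega^{1/2}-\omega^{1/2}|>2\varepsilon+6\psi(\varepsilon)\big\}\le 12n^2\exp(-n\varepsilon^2/30).
$$

The bound involves the law of $Y$ only, so it applies uniformly to all predictors.

### 2.2. The screening properties

Now let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ be the predictor vector. Let $\mathcal A$ index the important predictors, those on which the conditional law of $Y$ given $\mathbf x$ depends. Write $\omega_k$ and $\widehat\omega_k$ for the scores of the $k$th predictor. The dimension and the joint law may depend on $n$. Fix $d>0$ and, unless stated otherwise, $0\le\gamma<1/4$. The procedure retains

$$
\widehat{\mathcal A}=\{k:\widehat\omega_k\ge dn^{-\gamma}\}.
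$$

Zhou and Zhu assume the following signal strength.

**(A1)** $\min_{k\in\mathcal A}\omega_k\ge2dn^{-\gamma}$.

For models that change with $n$, one must also exclude a large atom of $Y$ that has very little mass above it. Set

$$
R(\tau)=\max\left\{\frac{\operatorname{pr}(Y=y)}{\operatorname{pr}(Y>y)}:\ \operatorname{pr}(Y=y)\ge\tau,\ \operatorname{pr}(Y>y)>0\right\},
$$

where the maximum of the empty set is zero. This is finite for each $\tau>0$.

**(A0)** For every $a>0$, $\ \sup_n n^{-3\gamma}R(an^{-\gamma})<\infty$.

Here $R$ is computed from the law of $Y$ at sample size $n$. The condition holds if $Y$ is continuous, or if $Y$ has a fixed law with finitely many atoms. When $\gamma=0$, it holds for every fixed law of $Y$. It places no restriction on the predictors.

**Theorem 2. *(Sure Screening Property)*** *Assume* (A1) *and either of the following:*

1. *the set $\mathcal A$ and the laws of $(X_k,Y)$, $k\in\mathcal A$, do not depend on $n$;*
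2. *condition* (A0) *holds.*

*Then there are constants $C,d_1>0$ such that*

$$
\operatorname{pr}(\mathcal A\subseteq\widehat{\mathcal A})\ge1-C|\mathcal A|\exp(-d_1n^{1-4\gamma}).
$$

*In the second case, the constants depend only on $d$, $\gamma$ and the response laws.*

No restriction on $p$ is needed for this inequality. It improves by a factor of $n$ on the error bound stated by Zhou and Zhu, which is

$$
\operatorname{pr}(\mathcal A\not\subseteq\widehat{\mathcal A})=O\{n|\mathcal A|\exp(-d_1n^{1-4\gamma})\}. \tag{2.1}
$$

The same argument gives their two companion results under (A0).

**Theorem 3. *(Model Size)*** *Under* (A0), *there are constants $C,d_2>0$ such that*

$$
\operatorname{pr}\left(|\widehat{\mathcal A}|\le\frac{9n^\gamma}{4d}\sum_{k=1}^p\omega_k\right)\ge1-Cp\exp(-d_2n^{1-4\gamma}).
$$

For ranking, the population scores must be separated.

**(A2)** $\liminf_{n\to\infty}(\min_{k\in\mathcal A}\omega_k-\max_{k\notin\mathcal A}\omega_k)\ge d_3$ for some $d_3>0$.

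**Theorem 4. *(Rank Consistency Property)*** *Under* (A0) *and* (A2), *there is $d_1>0$ such that, if $np\exp(-d_1n^{1-4\gamma})\to0$, then*

$$
\liminf_{n\to\infty}\Big(\min_{k\in\mathcal A}\widehat\omega_k-\max_{k\notin\mathcal A}\widehat\omega_k\Big)>0\quad\text{almost surely}.
$$

With one continuous margin, much weaker signals are retained.

**Corollary 1.** *Suppose* (A1) *holds with $0<\gamma<1$ and, for each $k\in\mathcal A$, at least one of $X_k$ and $Y$ is continuous. Then there are $C,c>0$, depending only on $d$ and $\gamma$, such that, for $n\ge2$,*

$$
\operatorname{pr}(\mathcal A\subseteq\widehat{\mathcal A})\ge1-C|\mathcal A|\exp(-cn^{1-\gamma}/\log n).
$$

## 3. The Condition on Atoms

### 3.1. Two examples

The printed statement of (2.1) assumes only (A1) and $np\exp(-d_1n^{1-4\gamma})\to0$. These assumptions do not suffice when the model changes with $n$. A rare binary predictor can have a large population score, yet its sample score is zero whenever it is constant in the sample.

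**Example 1.** Let $p=1$, and let $X_1=Y$ be Bernoulli with success probability $n^{-2}$, $n\ge2$. Then $\omega_1=(1-n^{-2})^2\ge1/2$, so (A1) holds with $d=1/4$ and $\gamma=0$. However, $\operatorname{pr}(1\in\widehat{\mathcal A})\le1/n$.

The bound can also fail in one fixed population if $\mathcal A$ grows.

**Example 2.** Fix $0<\gamma<1/4$. Let $Y$ take nonnegative integer values, with $\beta_k=\operatorname{pr}(Y>k)=2^{-5^k}$ for $k\geq 0$. For $k\ge1$, put $X_k=I(Y>k)$ and $\alpha_k=\operatorname{pr}(Y=k)$. For large $n$, let $p$ be the largest $k$ with $\alpha_k\ge n^{-\gamma}$, so that $p=O(\log\log n)$.

All $p$ predictors are important. The point $(0,k)$ in (1.1) gives $\omega_k\ge(1-\beta_k)\alpha_k\ge n^{-\gamma}/2$, so (A1) holds with $d=1/4$. Along $n=\lceil\alpha_k^{-1/\gamma}\rceil$, we have $k\le p$ and $\beta_k\le(2\alpha_k)^5=O(n^{-5\gamma})$. Thus $X_k$ is lost with probability at least $(1-\beta_k)^n=\exp\{-O(n^{1-5\gamma})\}$. This contradicts (2.1) for every $d_1>0$.

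### 3.2. A converse

No weaker condition on the response can replace (A0).

**Theorem 5. *(Necessity)*** *Let $0\le\gamma<1/4$, and suppose the response laws violate* (A0). *Then, along a subsequence of sample sizes, there are models with these response laws and a single binary predictor such that* (A1) *holds for some fixed $d>0$, while* (2.1) *fails for every $d_1>0$.*

## 4. Discussion

Theorems 2 and 5 show that (A0) describes exactly the response laws for which the bound of Zhou and Zhu holds, for every $d$, uniformly over predictors satisfying (A1). The condition concerns only the upper tail because the event $\{Y\le y\}$ contains the atom at $y$, whereas its complement does not.

The original proofs are in an online supplement that we have not consulted, so our comparisons refer to the statements in the published article. That article also gives limiting distributions for $\widehat\omega$, for use in testing independence. We neither use nor reprove them.

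## Supplementary Materials: Proofs

The proof of the sure screening theorem consists of Sections S1–S3.

### S1. Two lemmas

Consider a $2\times2$ probability table with cells $\pi_{11},\pi_{10},\pi_{01},\pi_{00}$. Let $s^2$ be the product of its two row sums and $t^2$ the product of its two column sums. Put $u^2=\pi_{11}\pi_{00}$ and $v^2=\pi_{10}\pi_{01}$, with all four roots nonnegative. Then $u,v\le\min(s,t)$, and the correlation of the table is

$$
\rho=\frac{u^2-v^2}{st}\in[-1,1].
$$

**Lemma 1.** *If the vectors $(s,t,u,v)$ and $(\hat s,\hat t,\hat u,\hat v)$ of two tables differ by at most $\varepsilon$ in each coordinate, then $t|\widehat\rho-\rho|\le6\varepsilon$.*

*Proof.* For every table, $t\rho=f(s,u,v)$, where $f=(u^2-v^2)/s$ and $f(0,0,0)=0$. The function $f$ is continuous on the convex cone $\{0\le u,v\le s\}$. Away from the vertex, its partial derivatives there are at most $1$, $2$ and $2$ in absolute value. The mean value theorem gives $|\hat t\widehat\rho-t\rho|\le5\varepsilon$. Hence

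$$
t|\widehat\rho-\rho|\le|\hat t\widehat\rho-t\rho|+|\widehat\rho|\,|\hat t-t|\le6\varepsilon.\qquad\square
$$

The next lemma allows two exceptional observations, because the thresholds in $\widehat\omega$ come from the sample.

**Lemma 2.** *Let $h$ be measurable with values in $[0,1]$, and let $\theta=Eh(Z,Z')$, where $Z'$ is an independent copy of $Z$. Suppose $Z_1,\ldots,Z_n$ are independent copies of $Z$, except at two or fewer specified indices where they are arbitrary. Then $V=n^{-2}\sum_{l,m}h(Z_l,Z_m)$ satisfies, for every $\varepsilon>0$,*

$$
\operatorname{pr}(|V^{1/2}-\theta^{1/2}|>\varepsilon)\le2\exp(-n\varepsilon^2/30).
$$

*Proof.* The claim is trivial unless $\varepsilon<1$ and $n\varepsilon^2>20$, so assume both. Select $n-2$ unexceptional observations, and let $U$ be the average of $h$ over their ordered pairs with distinct indices. This omits at most $5n$ of the $n^2$ pairs. Thus $|V-U|\le5/n$, and $|V^{1/2}-U^{1/2}|\le\varepsilon/2$. If $\theta=0$, then $U=0$ almost surely and we are done.

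Put $r=\lfloor(n-2)/2\rfloor\ge n/4$. Each ordering of the selected observations yields $r$ disjoint consecutive pairs. The sum of $h$ over these pairs has independent terms, and its average over all orderings is $rU$. Jensen's inequality and $e^{\lambda h}\le1+h(e^\lambda-1)$ therefore give

$$
Ee^{\lambda rU}\le\exp\{r\theta(e^\lambda-1)\},\qquad\lambda\in\mathbb R.
$$

For $z>0$, take $e^\lambda=(z/\theta)^{1/2}$. By Markov's inequality, $\operatorname{pr}(U\ge z)$ for $z>\theta$, and $\operatorname{pr}(U\le z)$ for $z<\theta$, are at most

$$
\exp[r\{\theta(e^\lambda-1)-\lambda z\}]\le\exp\{-r(z^{1/2}-\theta^{1/2})^2\},
$$

where we used $\lambda\ge1-e^{-\lambda}$. It follows that $\operatorname{pr}(|U^{1/2}-\theta^{1/2}|>\varepsilon/2)\le2\exp(-n\varepsilon^2/16)$. $\square$

### S2. Proof of Theorem 1

Let $\|\cdot\|$ and $\|\cdot\|_n$ be the $L^2$ norms for the products of the population margins and of the empirical margins, respectively. Then $\omega^{1/2}=\|\rho\|$ and $\widehat\omega^{1/2}=\|\widehat\rho\|_n$. Set $g(x,y)=\min\{1,6\varepsilon/t(y)\}$ if $t(y)>0$, and $g(x,y)=0$ otherwise. Thus $\|g\|\le6\psi(\varepsilon)$.

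Fix $i,j$, condition on $Z_i,Z_j$, and consider the table cut at $(X_i,Y_j)$. Each of $s^2,t^2,u^2,v^2$ is the product of the probabilities of two sets $B,B'$, which are now fixed. Its empirical version is the statistic $V$ with $h(z,z')=I(z\in B)I(z'\in B')$, so Lemma 2 applies. Lemma 2 also applies, without conditioning, to $\|\rho\|_n^2$ and $\|g\|_n^2$.

These are $4n^2+2\le6n^2$ applications. Outside an event of probability at most $12n^2\exp(-n\varepsilon^2/30)$, the hypothesis of Lemma 1 therefore holds at every $(X_i,Y_j)$, and

$$
\big|\|\rho\|_n-\|\rho\|\big|\le\varepsilon,\qquad\|g\|_n\le\|g\|+\varepsilon.
$$

Lemma 1 gives $\big||\widehat\rho|-|\rho|\big|\le g$ at each $(X_i,Y_j)$ with $t(Y_j)>0$. If $t(Y_j)=0$, then almost surely $G(Y_j)=1$ and no observed response exceeds $Y_j$. In that case $\widehat\rho=\rho=0$, and the same inequality holds. By the triangle inequality,

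$$
\big|\|\widehat\rho\|_n-\|\rho\|\big|\le\|g\|_n+\varepsilon\le6\psi(\varepsilon)+2\varepsilon.\qquad\square
$$

### S3. Proof of Theorem 2

We first check that, for $0<\tau<1$,

$$
\psi^2(\varepsilon)\le3\tau+\varepsilon^2\{2/\tau+R(\tau)\}. \tag{S.1}
$$

Since $t^{-2}=G^{-1}+(1-G)^{-1}$, it suffices to integrate $\min(1,\varepsilon^2/G)$ and $\min\{1,\varepsilon^2/(1-G)\}$ over $\{t>0\}$. The first integral is at most $\tau+\varepsilon^2/\tau$, because $\operatorname{pr}\{G(Y)\le\tau\}\le\tau$. For the second, let $q=\min\{y:1-G(y)\le\tau\}$. The regions $y>q$, $y<q$ and $y=q$ contribute at most $\tau$, $\varepsilon^2/\tau$ and $\max\{\tau,\varepsilon^2R(\tau)\}$, respectively. This proves (S.1).

Assume (A0), and take $\tau=an^{-\gamma}$ and $\varepsilon=bn^{-2\gamma}$ with $0<a,b<1$. Then

$$
n^\gamma\psi^2(\varepsilon)\le3a+b^2\{2/a+n^{-3\gamma}R(an^{-\gamma})\}.
$$

Given $\eta>0$, choose first $a$ and then $b$ so small that $2\varepsilon+6\psi(\varepsilon)\le\eta n^{-\gamma/2}$ for all $n$. Apply Theorem 1, using half of the exponent to absorb the factor $n^2$. With $c=b^2/60$, we obtain, uniformly in $k$,

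$$
\operatorname{pr}\big(|\widehat\omega_k^{1/2}-\omega_k^{1/2}|>\eta n^{-\gamma/2}\big)\le C\exp(-cn^{1-4\gamma}). \tag{S.2}
$$

Take $\eta=d^{1/2}/3$. Since $\sqrt2-1/3>1$, (A1) shows that an index $k\in\mathcal A$ can be lost only on the event in (S.2). A union bound proves the second case.

In the first case, $\omega_*=\min_{k\in\mathcal A}\omega_k$ is a positive constant, and (A0) holds with exponent zero. Apply the second case with $(\gamma,d)$ replaced by $(0,\omega_*/2)$. With probability at least $1-C|\mathcal A|e^{-cn}$, every $k\in\mathcal A$ then satisfies $\widehat\omega_k\ge\omega_*/2\ge dn^{-\gamma}$. $\square$

### S4. Proofs of the remaining results

*Proof of Theorem 3.* Apply (S.2) with $\eta=d^{1/2}/3$ to all $p$ predictors. Outside the union of the exceptional events, each $k\in\widehat{\mathcal A}$ has $\omega_k\ge(4/9)dn^{-\gamma}$. Sum this inequality over $\widehat{\mathcal A}$. $\square$

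*Proof of Theorem 4.* Apply (S.2) with $\eta=d_3/8$, and put $d_1=c/2$. Then $\sum_np\exp(-cn^{1-4\gamma})<\infty$. All scores lie in $[0,1]$, so the Borel-Cantelli lemma gives $\max_k|\widehat\omega_k-\omega_k|\le2\eta=d_3/4$ for all large $n$, almost surely. By (A2), the lower limit in the theorem is at least $d_3/2$. $\square$

*Proof of Corollary 1.* Both $\omega$ and $\widehat\omega$ are symmetric in the two variables, so we may compute $\psi$ from the continuous one. For $\varepsilon<1$,

$$
\psi^2(\varepsilon)\le2\int_0^1\min(1,\varepsilon^2/w)\,dw=2\varepsilon^2(1+\log\varepsilon^{-2}).
$$

With $\varepsilon^2=bn^{-\gamma}/\log n$, this is at most $2bn^{-\gamma}$ for large $n$. For small $b$, we then have $2\varepsilon+6\psi(\varepsilon)\le(dn^{-\gamma})^{1/2}/3$. Apply Theorem 1 and a union bound as in Section S3, and enlarge $C$ to cover small $n$. $\square$

*Proof of Theorem 5.* Since (A0) fails, there are $a>0$ and points $y_n$ such that, along a subsequence,

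$$
\alpha=\operatorname{pr}(Y=y_n)\ge an^{-\gamma},\qquad\beta=\operatorname{pr}(Y>y_n)>0,\qquad\beta/\alpha=o(n^{-3\gamma}).
$$

In particular, $\beta\to0$. Let $X=I(Y>y_n)W$, where $W$ is independent of $Y$ and Bernoulli with mean $an^{-\gamma}/\alpha$. Then $\kappa=\operatorname{pr}(X=1)=an^{-\gamma}\beta/\alpha=o(n^{-4\gamma})$. The indicators at $(0,y_n)$ have covariance $\kappa(1-\beta)$, so

$$
\omega\ge(1-\kappa)\alpha\,\rho^2(0,y_n)=\frac{\alpha\kappa(1-\beta)}{\beta}=a(1-\beta)n^{-\gamma}.
$$

Thus $X$ is important, and (A1) eventually holds with $d=a/4$. Yet with probability $(1-\kappa)^n=\exp\{-o(n^{1-4\gamma})\}$, all sampled values of $X$ are zero and $\widehat\omega=0$. This contradicts (2.1) for every $d_1>0$. $\square$
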